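\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf An Invariant-Cone Proof of Convergence for Distributed
Primal-Dual Flows with Spatio-Temporal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Ren, Wang,
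Yuan, Su and Shi for distributed primal-dual flows with spatio-temporal
compressors. First, a change of variables removes the transmitted messages from
the dual equation and shows that the network errors are driven only by the
velocity of the average state. Next, one scalar inequality shows that either
these errors decay exponentially, or the average eventually follows the gradient
flow with relative error at most one half. The argument treats convex and
strongly convex costs together, and covers the whole original parameter range
with at least twice the original rate. For merely convex costs, we also supply a
step missing from the original proof, namely that the trajectory has a limit.
Finally, an example shows that the Lyapunov function presupposed by the original
statement cannot be dispensed with.
\end{abstract}
{\bf keywords}: Communication compression; distributed optimization; invariant
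cone; finite length

\section{Introduction}

In distributed optimization, the agents of a network minimize a sum of private
costs by exchanging messages with their neighbors. Compressing the messages saves
bandwidth, but feeds an error into the algorithm. Ren, Wang, Yuan, Su and Shi
\cite{RWYSS} introduced spatio-temporal (ST) compressors, which include
sparsifiers, quantizers and time-varying scalarizers. Their main result
\cite[Theorem 2]{RWYSS} concerns a primal-dual flow in which an ST compressor acts
on error states. It asserts convergence to a minimizer when the total cost is
convex, and exponential convergence when it is strongly convex. A companion result
\cite[Theorem 1]{RWYSS} applies linear compressors directly to the states.

The proof of the main result in \cite{RWYSS} uses a block matrix built from a
generalized inverse of the Laplacian, twelve auxiliary constants, and a different
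Lyapunov function for each assertion. For convex costs it ends by inferring
convergence of the states from convergence of the gradient to zero, which does not
follow when there are several minimizers. The later treatments \cite{Ext} and
\cite[Section 6.3.3]{WS} assume strong convexity.

In this paper, we compare the network errors with the current gradient, instead of
measuring the distance to a minimizer. A sum $W$ of three terms, with no cross
terms, satisfies $\dot W\le-bW+Y^2/b$, where $Y$ is the speed of the average. This
estimate uses neither convexity nor an equilibrium. It implies that the region
where $W$ is dominated by the squared gradient is invariant. Consensus, vanishing
of the gradient and the exponential rate then follow in a few lines. The missing
step in the convex case is supplied by a finite-length property of inexact
gradient flows, which we prove in full.

Several ideas are borrowed. Shifting the dual state by the gradients at the
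average is done in \cite{RWYSS}. Sums of primal and dual errors appear in
\cite{KCM}, and bounding tracking errors by the motion of the iterates is familiar
from gradient tracking \cite{NOS}. The alternative between entering a cone and
decaying exponentially is the squeezing property of inertial manifold theory
\cite{FST,Rob}. Finite length of exact convex gradient curves goes back to Manselli
and Pucci \cite{MP}; see also \cite{DDDL}. A relaxation with a tolerance below
$1/d$ is treated in \cite{DDD}. We need a tolerance independent of the dimension
$d$, for which we know no reference. Our proof combines averaging over directions,
as in \cite{MP,DDDL}, with an induction on dimension, a device also used in
\cite{ST}.

Section \ref{sec:pro} sets up the problem and states the convergence criterion.
Section \ref{sec:main} states the two theorems, numbered as in \cite{RWYSS}.
Section \ref{sec:ex} gives the example and Section \ref{sec:con} concludes. The
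proofs are in the Appendices. The main theorem is proved in Appendices
\ref{app:cone} and \ref{app:error}, and Appendix \ref{app:length} is needed only
for the missing step.

{\bf Notation.} The Euclidean norm and inner product are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$, and $|J|$ is the length of an interval $J$. Bold
lower-case letters stack the vectors of the $n$ agents. The matrices
$\Hb=\frac1n\mathbf 1_n\mathbf 1_n^\top\otimes\mathbf I_d$ and
$\Kb=\mathbf I_{nd}-\Hb$ are complementary orthogonal projections. Solutions are
locally absolutely continuous on $[0,\infty)$, and differential relations hold
almost everywhere.

\section{Problem Formulation}\label{sec:pro}

\subsection{Distributed Optimization}

Agents $i=1,\dots,n$ hold costs $f_i:\R^d\to\R$ and seek a minimizer of
$f=\sum_if_i$. They communicate over a connected undirected graph whose Laplacian
$L_G=[L_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put
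$\Lb=L_G\otimes\mathbf I_d$ and $\Fb(\xb)=(\nabla f_i(x_i))_{i=1}^n$.

\begin{assumption}\label{ass}
Each $\nabla f_i$ is $L_f$-Lipschitz, with $L_f>0$. The function
$f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$, and $f$ attains its minimum
$f^*$ on a nonempty set $\mathcal S$.\hfill$\square$
\end{assumption}

The local costs need not be convex. Nonemptiness of $\mathcal S$ is taken for
granted in \cite{RWYSS} and is necessary for the conclusion. The second
derivatives assumed there are not needed.

\subsection{Distributed Primal-Dual Algorithm}

Both flows below have the form
\begin{equation}\label{eq:flow}
\dot\xb=-\alpha\Lb\xb_c-\beta\vb-\eta\Fb(\xb),\qquad
\dot\vb=\beta\Lb\xb_c,\qquad \Hb\vb(0)=0,
\end{equation}
where $\alpha,\beta,\eta>0$ and $\xb_c$ is the decoded message. Since $\Hb\Lb=0$,
we have $\Hb\vb\equiv0$. Set
\[
b=\beta^2/\alpha,\qquad \ell=\eta L_f,\qquad \gamma=\eta\mu/n .
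\]
Note that $\gamma\le\ell$, because $\mu\le nL_f$. Split $\xb$ into its average
$\yb=\Hb\xb=\mathbf 1_n\otimes y$ and its disagreement $\xb_\perp=\Kb\xb$, and
define
\begin{gather*}
\gb=\eta\Hb\Fb(\yb)=\mathbf 1_n\otimes\tfrac\eta n\nabla f(y),\qquad
\Phi=\eta\,(f(y)-f^*),\\
\hb=\beta\vb+\eta\Kb\Fb(\xb),\qquad
\rb=\xb_\perp+\tfrac1b\big(\beta\vb+\eta\Kb\Fb(\yb)\big).
\end{gather*}
We write $X=\|\xb_\perp\|$, $Y=\|\dot\yb\|$, $G=\|\gb\|$ and $R=\|\rb\|$. The
average obeys $\dot\yb=-\eta\Hb\Fb(\xb)$. So it is $C^1$, and Assumption
\ref{ass} gives
\begin{equation}\label{eq:avg}
\|\dot\yb+\gb\|\le\ell X,\qquad \|\dot\gb\|\le\ell Y,\qquad
\dot\Phi=\langle\gb,\dot\yb\rangle,\qquad G^2\ge2\gamma\Phi .
\end{equation}
The disagreement obeys $\dot\xb_\perp=-\alpha\Lb\xb_c-\hb$. By the choice of $b$,
the message cancels in $\dot\rb$:
\[
\dot\rb=-\hb+\tfrac\eta b\Kb\tfrac{d}{dt}\Fb(\yb),\qquad
\hb=b\rb-b\xb_\perp+\eta\Kb\big(\Fb(\xb)-\Fb(\yb)\big).
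\]
Hence, whatever is transmitted,
\begin{equation}\label{eq:dual}
\|\hb\|\le bR+(b+\ell)X,\qquad
\tfrac d{dt}R^2\le-2bR^2+2R\big((b+\ell)X+\tfrac\ell bY\big).
\end{equation}

The following criterion reduces convergence to a single estimate.

\begin{proposition}\label{prop:cone}
Let Assumption \ref{ass} hold. Suppose that along a solution of \eqref{eq:flow}
there are a locally absolutely continuous function $W\ge X^2$ and a constant
$\rho\ge6\ell$ such that
\begin{equation}\label{eq:key}
\dot W\le-\rho W+Y^2/\rho .
\end{equation}
Then all $x_i(t)$ converge to one point $x^*\in\mathcal S$. If $\mu>0$, then
$\|x_i(t)-x^*\|^2=\mathcal O(e^{-\gamma t})$.\hfill$\square$
\end{proposition}

When $\mu=0$, the existence of the limit rests on the next fact.

\begin{proposition}\label{prop:length}
Let $f:\R^d\to\R$ be a convex $C^1$ function that has a minimizer. Every $C^1$
curve $y:[0,\infty)\to\R^d$ with
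$\|\dot y+\nabla f(y)\|\le\frac12\|\nabla f(y)\|$ has finite
length.\hfill$\square$
\end{proposition}

\subsection{Communication Compressors}

\begin{definition}[\cite{RWYSS}]\label{def:st}
A map $\mathcal C:\R^d\times\R_+\to\R^d$ is an \emph{ST compressor} if the origin
of $\dot e=-\mathcal C(e,t)$ is uniformly globally exponentially stable and
$\|\mathcal C(e,t)\|\le L_c\|e\|$ for a constant $L_c$.\hfill$\square$
\end{definition}

The parameter ranges in \cite{RWYSS} are written in terms of the constants of a
Lyapunov function, so its existence is part of the statements. We call it a
certificate.

\begin{definition}
A \emph{certificate} for $\dot e=-\Gamma(e,t)$ is a locally Lipschitz function
$V_e(e,t)$, of class $C^1$ except at isolated times, such that for some
$c_1,\dots,c_4>0$,
\[
c_1\|e\|^2\le V_e\le c_2\|e\|^2,\quad
\partial_tV_e-\langle\nabla_eV_e,\Gamma\rangle\le-c_3\|e\|^2,\quad
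\|\nabla_eV_e\|\le c_4\|e\| .
\]
We put $\kappa=c_3/c_4$ and $\omega=2c_1/c_4$.\hfill$\square$
\end{definition}

In the proofs of the theorems we multiply $V_e$ by $2/c_4$. Then, along any
solution of $\dot e=-\Gamma(e,t)+u$,
\begin{equation}\label{eq:cert}
\omega\|e\|^2\le V_e\le\|e\|^2,\qquad
\dot V_e\le-2\kappa\|e\|^2+2\|e\|\,\|u\|,
\end{equation}
where the upper bound on $V_e$ comes from integrating the gradient bound.

\begin{remark}
Contractive compressors, such as the greedy sparsifier and the uniform quantizer
of \cite{RWYSS}, have the certificate $\|e\|^2$. Linear ST compressors that are
piecewise continuous in $t$, such as the scalarizer, have the certificate
$\int_t^\infty\|e(s)\|^2ds$, where $e(\cdot)$ is the unforced solution with
$e(t)=e$. For general $\mathcal C$, \cite{RWYSS} appeals to a converse Lyapunov
theorem. This needs more regularity than Definition \ref{def:st} provides; see
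Section \ref{sec:ex}.\hfill$\square$
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Primal-Dual Flow with Direct State Compression}

The first flow is \eqref{eq:flow} with $\alpha=1$ and
$x_{i,c}=\mathcal A(t)x_i$, where $\mathcal C(e,t)=\mathcal A(t)e$ is a linear ST
compressor.

\begin{theorem}\label{thm:direct}
Let Assumption \ref{ass} hold, and let $\kappa,\omega$ come from a certificate for
$\dot\xi=-(L_G\otimes\mathcal A(t))\xi$ on the range of $\Kb$. Suppose that
\begin{equation}\label{eq:range1}
48\beta^2\le\kappa,\qquad 3\eta^2L_f^2\le\kappa\beta^2,
\end{equation}
and, if $\mu=0$, that $8\eta L_f\le\sqrt\omega\,\beta^2$. Then every solution has
the following properties.
\begin{itemize}
\item[i)] All $x_i(t)$ converge to one point $x^*\in\mathcal S$.
\item[ii)] If $\mu>0$, then
$\|x_i(t)-x^*\|^2=\mathcal O(e^{-\min\{3\beta^2/4,\ \eta\mu/n\}t})$.
\hfill$\square$
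\end{itemize}
\end{theorem}

\subsection{Primal-Dual Flow with Error State Compression}

For a general ST compressor, the flow of \cite{RWYSS} is
\begin{equation}\label{eq:error}
\begin{aligned}
\dot\sigma_i&=q_i,\qquad \dot z_i=q_i-\textstyle\sum_jL_{ij}q_j,\qquad
q_i=\mathcal C(x_i-\sigma_i,t),\\
\dot x_i&=-\alpha\big(\sigma_i-z_i+\textstyle\sum_jL_{ij}q_j\big)
-\beta v_i-\eta\nabla f_i(x_i),\\
\dot v_i&=\beta\big(\sigma_i-z_i+\textstyle\sum_jL_{ij}q_j\big),
\end{aligned}
\end{equation}
with $\sigma_i(0)=z_i(0)=0$ and $\sum_iv_i(0)=0$. The functions $\sigma_i-z_i$ and
$\sum_jL_{ij}\sigma_j$ have the same derivative and initial value, so they
coincide. Thus \eqref{eq:error} is \eqref{eq:flow} with $x_{i,c}=\sigma_i+q_i$.
The main theorem is the following.

\begin{theorem}\label{thm:error}
Let Assumption \ref{ass} hold, let $\mathcal C$ be an ST compressor, and let
$\kappa$ come from a certificate for $\dot e=-\mathcal C(e,t)$. Put
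$\theta=2+2L_c^2$ and suppose that
\begin{equation}\label{eq:range2}
48\,\theta\alpha^2\lambda_n^3\le\kappa^2\lambda_2,\qquad
36\beta^2\le\alpha^2\lambda_2,\qquad 6\alpha\eta L_f\le\beta^2 .
\end{equation}
Then every solution of \eqref{eq:error} has the following properties.
\begin{itemize}
\item[i)] All $x_i(t)$ converge to one point $x^*\in\mathcal S$.
\item[ii)] If $\mu>0$, then
$\|x_i(t)-x^*\|^2=\mathcal O(e^{-\eta\mu t/n})$.\hfill$\square$
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tables}
The ranges \eqref{eq:range1} and \eqref{eq:range2} contain those of Tables 1 and 2
of \cite{RWYSS}, as Appendix \ref{app:tables} checks. The rates in those tables
are at most $\min\{3\beta^2/4,\eta\mu/(2n)\}$ and $\eta\mu/(2n)$, respectively.
Table 1 involves $1/\mu$ and so gives no range when $\mu=0$. For that case of
Theorem \ref{thm:direct}, the range is our own.\hfill$\square$
\end{remark}

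\begin{remark}
The proof uses $q_i$ only through the growth bound and the certificate
inequality. Both survive limits and convex combinations, so Theorem
\ref{thm:error} also holds for Filippov solutions when $\mathcal C$ is
discontinuous.\hfill$\square$
\end{remark}

\section{An Example}\label{sec:ex}

Without a certificate, Theorem \ref{thm:error} fails for every choice of gains.
Take $d=1$ and
\[
\mathcal C(e,t)=e\,\min\big\{1,\ \big||e|-t\big|\big\}.
\]
This map is locally Lipschitz and $|\mathcal C(e,t)|\le|e|$. Along
$\dot e=-\mathcal C(e,t)$, the quantity $|e|-t$ decreases at rate at least one, so
it lies in $[-1,1]$ for at most two units of time. At all other times $\dot e=-e$.
Hence $|e(t)|\le\exp(2-(t-t_0))\,|e(t_0)|$, and $\mathcal C$ satisfies Definition
\ref{def:st}.

Now take $n=3$, $f_1=f_2=0$ and $f_3(x)=x^2/2$, so that $f$ is strongly convex.
For any graph and any $\alpha,\beta,\eta>0$, the flow \eqref{eq:error} has the
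unbounded solution
\[
\xb(t)=(t,-t,0),\qquad \vb(t)=(-1,1,0)/\beta,\qquad \sigma_i=z_i=q_i=0 .
\]
That exponential stability with linear growth need not be robust was shown by Teel
and Hespanha \cite{TH}.

\section{Conclusions}\label{sec:con}

We have derived the main theorem of \cite{RWYSS} from the estimate \eqref{eq:key}
and an invariant cone. The graph and the compressor enter only in that estimate,
and convexity enters only afterwards. Any other way of forming the messages in
\eqref{eq:flow} can therefore be analyzed by checking \eqref{eq:key} alone.

\appendix

\section{Proof of Proposition \ref{prop:cone}}\label{app:cone}

Let $D=4\ell^2W-G^2$. By \eqref{eq:avg}, $Y\le G+\ell\sqrt W$ and
$|\frac d{dt}G^2|\le2\ell GY\le\ell(G^2+Y^2)$. Using \eqref{eq:key},
$\rho\ge6\ell$ and $Y^2\le2G^2+2\ell^2W$, we get
\[
\dot D\le-4\ell^2\rho W+2\ell Y^2+\ell G^2
\le-4\ell^2(\rho-\ell)W+5\ell G^2\le-5\ell D .
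\]
So the cone $D\le0$ is never left once it is entered. There are two cases.

\emph{The cone is never entered.} Then $G\le2\ell\sqrt W$, so
$Y\le3\ell\sqrt W\le\frac\rho2\sqrt W$, and \eqref{eq:key} gives
$\dot W\le-\frac34\rho W$. Thus $X$, $Y$ and $G$ are
$\mathcal O(e^{-3\rho t/8})$. Hence $y$ has a limit $x^*$ with $\nabla f(x^*)=0$,
and $\|x_i-x^*\|^2=\mathcal O(e^{-3\rho t/4})$. Since $3\rho/4\ge\ell\ge\gamma$,
both assertions hold.

\emph{The cone is entered.} From then on,
\[
\|\dot\yb+\gb\|\le\ell X\le G/2,\qquad\text{so}\qquad
\dot\Phi\le-G^2/2\le-\gamma\Phi .
\]
If $\mu>0$ and $x^*$ is the minimizer, then
$\|y-x^*\|^2=\mathcal O(\Phi)=\mathcal O(e^{-\gamma t})$ and
$X\le G/(2\ell)=\mathcal O(\|y-x^*\|)$, which proves both assertions.

If $\mu=0$, then $G^2$ is integrable because $\Phi\ge0$. So is its derivative,
since $2\ell GY\le3\ell G^2$. Hence $G\to0$ and $X\to0$. By Proposition
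\ref{prop:length}, applied to $\eta f/n$, the curve $y$ has a limit, and this
limit lies in $\mathcal S$ because $G\to0$.\hfill$\square$

\section{Proof of Theorem \ref{thm:direct}}\label{app:direct}

Here $\dot\xb_\perp=-(L_G\otimes\mathcal A(t))\xb_\perp-\hb$. Condition
\eqref{eq:range1} says that $b\le\kappa/48$ and $\ell^2\le\kappa b/3$, so
$b+\ell\le\kappa/8$. By \eqref{eq:dual}, \eqref{eq:cert} and Young's inequality,
\[
\tfrac d{dt}V_e(\xb_\perp,t)\le-\tfrac34\kappa X^2+\tfrac{b^2}\kappa R^2,\qquad
\tfrac d{dt}R^2\le-\tfrac54bR^2
+\tfrac8{3b}\big(\tfrac{\kappa^2}{64}X^2+\tfrac{\ell^2}{b^2}Y^2\big).
\]
With $\rho=3b/4$, the function
$U=V_e(\xb_\perp,t)+\frac{2b}\kappa R^2\ge\omega X^2$ therefore satisfies
\[
\dot U\le-\rho U-\tfrac35\kappa X^2+\tfrac{16\ell^2}{3\kappa b^2}Y^2 .
\]
If $\mu=0$, then $8\ell\le\sqrt\omega\,b\le b$, and Proposition \ref{prop:cone}
applies to $W=U/\omega$.

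If $\mu>0$, note that the coefficient of $Y^2$ is at most $16/(9b)$, and that
\eqref{eq:avg} gives
\[
2\dot\Phi=\|\dot\yb+\gb\|^2-Y^2-G^2\le\tfrac13\kappa bX^2-Y^2-2\gamma\Phi .
\]
As $16/27<3/5$, the sum $\Psi=U+\frac{32}{9b}\Phi$ obeys
$\dot\Psi\le-\min\{\rho,\gamma\}\Psi$. Both $X^2$ and $\|y-x^*\|^2$ are
$\mathcal O(\Psi)$, which proves i) and ii).\hfill$\square$

\section{Proof of Theorem \ref{thm:error}}\label{app:error}

Put $a=\alpha\lambda_2$ and $A=\alpha\lambda_n$. Condition \eqref{eq:range2} reads
\[
48\theta A^3\le\kappa^2a,\qquad 36b\le a,\qquad 6\ell\le b,
\]
and in particular $a\le A\le\kappa$. Let $e_i=x_i-\sigma_i$ and
$E=\sqrt\theta\,\|\eb\|$. Then $\dot e_i=-\mathcal C(e_i,t)+\dot x_i$, and the
decoding errors $\delta_i=x_{i,c}-x_i=q_i-e_i$ satisfy
$\|\boldsymbol\delta\|\le E$. We verify \eqref{eq:key} with $\rho=b$ for
\[
W=X^2+R^2+V,\qquad\text{where}\quad
V=\frac{2A\theta}\kappa\sum_iV_e(e_i,t)\le\frac{2A}\kappa E^2 .
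\]

We have $\dot\xb_\perp=-\alpha\Lb(\xb_\perp+\boldsymbol\delta)-\hb$, and
$-2\xb_\perp^\top\Lb\boldsymbol\delta\le
\xb_\perp^\top\Lb\xb_\perp+\boldsymbol\delta^\top\Lb\boldsymbol\delta$ because
$\Lb$ is positive semidefinite. So \eqref{eq:dual} gives
\begin{align}
\tfrac d{dt}X^2&\le-aX^2+AE^2+4bX^2+2bXR,\label{eq:X}\\
\tfrac d{dt}R^2&\le-2bR^2+4bXR+\tfrac13RY.\label{eq:R}
\end{align}
It also gives $\|\dot\xb_\perp\|\le2AX+AE+bR$, whence
$\|\dot\xb\|^2\le6(A^2X^2+A^2E^2+b^2R^2)+Y^2$. By \eqref{eq:cert},
$\frac d{dt}V_e(e_i,t)\le-\kappa\|e_i\|^2+\|\dot x_i\|^2/\kappa$. Since
$2A\theta/\kappa^2\le a/(24A^2)$, it follows that
\begin{equation}\label{eq:V}
\dot V\le-2AE^2+\tfrac14\big(aX^2+AE^2+bR^2\big)+\tfrac1{24b}Y^2 .
\end{equation}
Add \eqref{eq:X}--\eqref{eq:V}, and use $6XR\le18X^2+\frac12R^2$ and
$\frac13RY\le\frac b4R^2+\frac1{9b}Y^2$. The result is
\[
\dot W\le-\big(\tfrac34a-22b\big)X^2-bR^2-\tfrac34AE^2+Y^2/b\le-bW+Y^2/b,
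\]
where the last step uses $36b\le a\le\kappa$. Proposition \ref{prop:cone} now
gives i) and ii).\hfill$\square$

\section{Proof of Proposition \ref{prop:length}}\label{app:length}

The lemma says that a curve which keeps entering half-spaces transversally, and
hardly leaves them again, has a point far outside one of them. The small tolerance
in its hypothesis makes the induction possible.

\begin{lemma}\label{lem}
For each $k\ge1$ and $c\in(0,1]$ there is $\tau=\tau(k,c)>0$ with the following
property. Let $I$ be a compact interval, let $y:I\to\R^d$ be $C^1$ with
$\|\dot y\|\le1$, and let $\nu$ map $I$ continuously into the unit ball of a
$k$-dimensional subspace $Z$. Put $\phi_t(p)=\langle\nu(t),y(t)-p\rangle$. If
\[
\langle\nu(t),\dot y(t)\rangle\ge c\quad\text{and}\quad
\phi_t(y(s))\le\tau\,(s-t)\qquad\text{for all } t\le s\text{ in }I,
\]
then $\phi_t(y(s))\ge\tau|I|$ for some $s,t\in I$.
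\end{lemma}

\emph{Proof.} If $k=1$, then $\|\nu\|\ge c$, so $\nu=\|\nu\|u$ for a fixed unit
vector $u$, and $\langle u,\dot y\rangle\ge c$. The endpoints of $I$ give the
claim with $\tau=c^2$. For $k\ge2$ we use induction, and set
\[
\varepsilon=\tfrac12\min\{c,\ \tau(k-1,c/2)\},\qquad
\delta=\big(\varepsilon^2/(8k)\big)^k,\qquad \tau=\varepsilon\delta/24 .
\]

\emph{Step 1: cut $I$ into pieces.} Call an interval $J\subseteq I$ \emph{thin} if
$|\langle u,\nu\rangle|\le\varepsilon$ on $J$ for some unit vector $u\in Z$. On
such $J$, projecting $\nu$ onto $u^\perp$ changes $\langle\nu,\dot y\rangle$ by at
most $\varepsilon$, and $\phi_t(y(s))$ by at most $\varepsilon|s-t|$. So the
induction hypothesis applies to the projection, and yields $s,t\in J$ with
$\phi_t(y(s))\ge\varepsilon|J|$.

All short enough intervals are thin, as $\nu$ is uniformly continuous and $k\ge2$.
Limits of thin intervals are thin, by compactness of the sphere. We can thus cut
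$I$, from left to right, into finitely many closed thin intervals $J_1,\dots,J_m$,
each as long as possible. Fix $s_j,t_j\in J_j$ with
$\phi_{t_j}(y(s_j))\ge\varepsilon|J_j|$. If $|J_m|\ge|I|/2$ we are done, so assume
the contrary.

\emph{Step 2: tilt the half-spaces.} Let $j<m$. Since $J_j$ cannot be extended,
$\max_{J_j}|\langle u,\nu\rangle|\ge\varepsilon$ for every unit vector $u\in Z$.
So we can pick $t_{j1},\dots,t_{jk}\in J_j$ in turn, with each $\nu(t_{ji})$ at
distance at least $\varepsilon$ from the span of the earlier ones. Consider the
affine functions
\[
\psi=\phi_{t_j}+\sum_{i=1}^kw_i\phi_{t_{ji}},\qquad 0\le w_i\le\varepsilon/(2k).
\]
Their gradients fill a parallelepiped $P_j$ of volume at least
$(\varepsilon^2/(2k))^k$ inside the ball of radius $2$ in $Z$. That ball has
volume at most $4^k$, so $P_j$ occupies at least a fraction $\delta$ of it. Since
$|\phi_t(y(s))|\le|s-t|$ and the total weight is at most $2$, each such $\psi$
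satisfies
\begin{equation}\label{eq:psi}
\psi(y(s_j))\ge\tfrac\varepsilon2|J_j|,\qquad
\psi(y(s))\le2\tau\,(s-s_j+|J_j|)\quad\text{for }s\ge\max J_j .
\end{equation}

\emph{Step 3: telescope along a common gradient.} The mean of
$\sum_{j<m}|J_j|\,1_{P_j}$ over the ball is at least $\delta|I|/2$. So some of the
$P_j$ share a point, and their intervals have total length at least $\delta|I|/2$.
Relabel these intervals $J_1,\dots,J_N$ from left to right, and let
$\psi_1,\dots,\psi_N$ be the corresponding functions with that common gradient.
Their differences are constant, so \eqref{eq:psi} gives
\begin{align*}
\psi_N(y(s_1))&=\psi_1(y(s_1))+\sum_{j<N}(\psi_{j+1}-\psi_j)(y(s_{j+1}))\\
&\ge\tfrac\varepsilon2\sum_{j\le N}|J_j|-4\tau|I|\ \ge\ 2\tau|I| .
\end{align*}
As $\psi_N$ is a nonnegative combination of functions $\phi_t$ with total weight
at most $2$, one of them has $\phi_t(y(s_1))\ge\tau|I|$.\hfill$\square$

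\medskip
\emph{Proof of the proposition.} The hypothesis gives
\[
-\langle\nabla f(y),\dot y\rangle\ge\tfrac12\|\nabla f(y)\|^2
\ge\tfrac13\|\nabla f(y)\|\,\|\dot y\| .
\]
So $f(y)$ is nonincreasing, and $y$ stops if it reaches the set $\mathcal S$ of
minimizers. Suppose that the length is infinite. Then $\nabla f(y)$ and $\dot y$
never vanish, and we may parametrize $y$ by arc length on $[0,\infty)$.

Take $\nu=-\nabla f(y)/\|\nabla f(y)\|$. Then $\langle\nu,\dot y\rangle\ge1/3$,
and convexity gives $\phi_t(p)\le0$ whenever $f(p)\le f(y(t))$. This covers all
later points of the curve and all of $\mathcal S$. Apply Lemma \ref{lem} on
$[0,T]$ with $\tau=\tau(d,1/3)$. Since each $\phi_t$ is $1$-Lipschitz, we obtain
$s_T\in[0,T]$ with
\[
\operatorname{dist}(y(s_T),\mathcal S)\ge\tau T .
\]

Fix $p\in\mathcal S$. The vectors $u_T=(y(s_T)-p)/T$ are bounded for $T\ge1$, so
$u_T\to u$ along some sequence $T\to\infty$. For $0\le\lambda\le T$, convexity
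gives $f(p+\lambda u_T)\le f^*+\frac\lambda T(f(y(0))-f^*)$. In the limit,
$p+\lambda u\in\mathcal S$ for every $\lambda\ge0$. Then
$\tau T\le\|y(s_T)-p-Tu\|=T\|u_T-u\|$, which contradicts
$u_T\to u$.\hfill$\square$

\section{Proof of Remark \ref{rem:tables}}\label{app:tables}

This appendix only compares parameter ranges. First, if
$\|\Gamma(e,t)\|\le M\|e\|$, then every certificate has $\kappa\le M$. Otherwise
$\partial_tV_e\le(c_4M-c_3)\|e\|^2$ would make $V_e(e,t)$ negative for fixed
$e\ne0$ and large $t$.

\emph{Table 1 of \cite{RWYSS}.} With $a_m$ a bound on $\|\mathcal A(t)\|$, its
entries imply
\[
\beta\le\frac{c_3}{16c_4^2\lambda_n},\qquad \beta\le\frac{c_3}{3a_m},\qquad
\beta\le\frac{\kappa}{3L_f^2},\qquad \eta\le\min\{\beta^5,1\}.
\]
The product of the first two gives
$48\beta^2\le\kappa^2/(\lambda_na_m)\le\kappa$. The last two give
$3\eta^2L_f^2\le3\beta^3L_f^2\le\kappa\beta^2$. This is \eqref{eq:range1}.

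\emph{Table 2 of \cite{RWYSS}.} Its entries imply
\begin{gather*}
\alpha\le\frac{c_3\lambda_2}{72c_4^2\lambda_n^2},\qquad
\alpha\le\frac{2c_3}{\theta(9\lambda_n+12)},\qquad
\beta\le\frac\alpha2,\qquad \beta\le\frac{\alpha\lambda_2}{18},\\
\eta\le\min\{\beta^5,1\}\le\beta^4,\qquad \eta\le\frac{\lambda_2}{18L_f^2}.
\end{gather*}
Multiply these bounds in pairs. The first pair gives
$\theta\alpha^2\lambda_n^2(324\lambda_n+432)\le\kappa^2\lambda_2$. This yields the
first condition in \eqref{eq:range2}, and also $\alpha^2\lambda_2\le1/2$, since
$\kappa^2\le L_c^2\le\theta$. The second pair gives the second condition. The
third gives $(\alpha\eta L_f)^2\le\alpha^2\lambda_2\beta^4/18\le\beta^4/36$, which
is the third condition.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{RWYSS} Z. Ren, L. Wang, D. Yuan, H. Su and G. Shi, ``Spatio-temporal
communication compression in distributed prime-dual flows,'' \emph{63rd IEEE
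Conference on Decision and Control}, 2024. arXiv:2408.02332.

\bibitem{Ext} Z. Ren, L. Wang, X. Yi, X. Wang, D. Yuan, T. Yang, Z. Wu and G. Shi,
``Distributed optimization by network flows with spatio-temporal compression,''
\emph{IEEE Trans. Automat. Control}, doi:10.1109/TAC.2026.3654479.
arXiv:2409.00002.

\bibitem{WS} L. Wang and G. Shi, ``Distributed flow computing,'' \emph{Foundations
and Trends in Systems and Control}, vol.~12, no.~1, 2025. arXiv:2612.34330.

\bibitem{KCM} S. S. Kia, J. Cort\'es and S. Mart\'inez, ``Distributed convex
optimization via continuous-time coordination algorithms with discrete-time
communication,'' \emph{Automatica}, vol.~55, pp.~254--264, 2015.

\bibitem{NOS} A. Nedi\'c, A. Olshevsky and W. Shi, ``Achieving geometric
convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J.
Optim.}, vol.~27, pp.~2597--2633, 2017.

\bibitem{FST} C. Foias, G. R. Sell and R. Temam, ``Inertial manifolds for
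nonlinear evolutionary equations,'' \emph{J. Differential Equations}, vol.~73,
pp.~309--353, 1988.

\bibitem{Rob} J. C. Robinson, ``Inertial manifolds and the cone condition,''
\emph{Dynamic Systems and Applications}, vol.~2, pp.~311--330, 1993.

\bibitem{MP} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves
for quasi-convex functions,'' \emph{Geom. Dedicata}, vol.~38, pp.~211--227, 1991.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant,
``Rectifiability of self-contracted curves in the Euclidean space and
applications,'' \emph{J. Geom. Anal.}, vol.~25, 2015. arXiv:1211.3227.

\bibitem{DDD} A. Daniilidis, R. Deville and E. Durand-Cartagena, ``Metric and
geometric relaxations of self-contracted curves,'' \emph{J. Optim. Theory Appl.},
vol.~182, 2019. arXiv:1802.09637.

\bibitem{ST} E. Stepanov and Y. Teplitskaya, ``Self-contracted curves have finite
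length,'' \emph{J. London Math. Soc.}, vol.~96, 2017. arXiv:1707.04922.

\bibitem{TH} A. R. Teel and J. Hespanha, ``Examples of GES systems that can be
driven to infinity by arbitrarily small additive decaying exponentials,''
\emph{IEEE Trans. Automat. Control}, vol.~49, pp.~1407--1410, 2004.

\end{thebibliography}
\end{document}
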